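\documentclass[]{imsart}

\usepackage{amsthm,amsmath,amssymb}
\RequirePackage[numbers]{natbib}
\RequirePackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\startlocaldefs
\newcommand{\cwl}{\tilde{c}^{w\ell}}
\newcommand{\csw}{\tilde{c}^{sw}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\endlocaldefs

\begin{document}

\begin{frontmatter}

\title{A Sharp Reverse Inequality for the c-Statistics of Paired Comparison Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{A Reverse Inequality for c-Statistics}

\begin{abstract}
The discriminating ability of a paired comparison model can be summarized by the area under its Winner-Loser (WL) ROC curve or its Strong-Weak (SW) ROC curve. Huo and Glickman showed that, in the limit of many games, the SW area is never the larger of the two. We ask how much smaller it can be. For large Bradley-Terry and Thurstone-Mosteller leagues with arbitrary team strengths, we prove that the SW area exceeds $1/2$ by more than $\kappa=0.570\ldots$ times the amount by which the WL area does, and that this constant is the best possible. Evenly spread strengths approach the ratio $4/7$ and narrowly fail to be extremal. An extremal density of strengths solves $f*f*f=\lambda f$ on an interval, and $\kappa=2-1/\lambda$. For round robins of $m\geq12$ teams we give an explicit constant that is within $O(m^{-2})$ of the best one. The bounds are then evaluated for leagues of the size found in professional sports.
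\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The Bradley-Terry model \cite{bt} and the Thurstone-Mosteller model \cite{thurstone,mosteller} place competing teams on a line and predict each game from the distance between the two opponents. A game has no natural ``success'' label, so the area under the ROC curve, or c-statistic \cite{bamber}, is not immediately defined for these models. Huo and Glickman \cite{hg} introduced two versions of it. The WL-c-statistic measures how well the predicted probabilities separate winners from losers. The SW-c-statistic measures how well they separate games won by the favorite from upsets. For a round robin in which the number of games per pair grows, the two statistics have limits $\cwl$ and $\csw$, and it is proved in \cite{hg} that $\csw\leq\cwl$.

This leaves open whether a correct model can be good at picking winners and yet nearly useless at telling which of its picks will fail. Calibration does not prevent this. If the favorite has the same winning probability $q$ in every game, then $\cwl=q$ and $\csw=1/2$. However, the distances between many points on a line cannot all be equal, which suggests that the geometry of a league should force a reverse inequality. We are not aware of earlier work on this question. In this paper we prove such an inequality and find its best constant.

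The c-statistic of a calibrated predictor is known to be a rescaled Gini coefficient; see \cite{dw} for a recent account. For teams of nearly equal strength, this reduces our question to bounding $E|X_1+X_2-X_3-X_4|$ below by a multiple of $E|X_1-X_2|$ for i.i.d.\ variables. Mattner \cite{mattner} found the optimal lower bounds for the mean absolute value of a sum of centered i.i.d.\ terms. For two terms such a general bound cannot have a constant above $1$, which here gives only $\csw\geq1/2$. We show that when the terms are themselves differences the best constant is $1.399\ldots$. It is attained at an extremal function of a problem that Garsia, Rodemich and Rumsey \cite{grr} studied in connection with radar design (see also \cite{revesz}). The main difficulty is to pass from nearly equal strengths to arbitrary ones, because winning probabilities saturate and become more alike than the distances. This step depends on the model, and the inequality is false for the Laplace link.

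Section~\ref{sec:models} sets out the models, designs and notation. Section~\ref{sec:large} states the sharp inequality for large leagues, and Section~\ref{sec:finite} treats a finite number of teams. Section~\ref{sec:applications} gives numerical values, and Section~\ref{sec:conclusions} concludes. The proofs of the theorems are in the appendices.

\section{Linear paired comparison models and their c-statistics}
\label{sec:models}

Team $i$ has strength $\mu_i\in\mathbb{R}$ and defeats team $j$ with probability $F(\mu_i-\mu_j)$, where $F$ is a continuous CDF with $F(-d)=1-F(d)$. We call $F$ \textit{admissible} if $0<F<1$ and
\begin{equation*}
L(d)=\frac1d\log\frac{F(d)}{1-F(d)}
\end{equation*}
is nondecreasing on $(0,\infty)$ with $L(0+)>0$. The Bradley-Terry model has $L\equiv1$. The Thurstone-Mosteller model, $F=\Phi$, is also admissible. This goes back to van Zwet \cite{vanzwet}, and we include a short verification in Appendix~\ref{app:main}.

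Choose a game at random from the schedule. Let $X$ and $Y$ be the strengths of the two teams and let $D=|X-Y|$. We assume throughout that $P(D>0)>0$, and consider three kinds of design.
\begin{itemize}
\item In a \textit{round robin} of $m$ teams, $X$ and $Y$ are drawn without replacement from $\mu_1,\dots,\mu_m$.
\item In a \textit{large league}, $X$ and $Y$ are i.i.d.\ with some law $\pi$. This is the limit of round robins whose empirical distributions of strengths converge weakly to $\pi$ as $m\to\infty$.
\item In a \textit{pooled design}, the law of $(X,Y)$ is a mixture of laws $\pi\otimes\pi$. Examples are a single large league, and a league with additional round robins inside large conferences or divisions.
\end{itemize}

The favorite wins with probability $q=F(D)$, and $\bar q=Eq$ is the long-run proportion of games won by favorites. A prime will denote an independent copy. In this notation the limits of the expressions in \cite[Section~4]{hg} are
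\begin{equation*}
\cwl=E\max(q,q'),\qquad \csw=\frac{E\max(q,q')-\bar q^{\,2}}{2\bar q(1-\bar q)}.
\end{equation*}

For a variable $V\geq0$ with $0<EV<\infty$ and survival function $S(t)=P(V>t)$, the Gini coefficient is
\begin{equation}
\label{eq:gini}
\Gamma(V)=\frac{E|V-V'|}{2EV}=\frac{E\max(V,V')}{EV}-1=1-\frac{\int_0^\infty S^2}{\int_0^\infty S}.
\end{equation}
Let $a=2q-1$, $\alpha=Ea\in(0,1)$ and $\beta=E\min(a,a')$. Then $\Gamma(a)=1-\beta/\alpha$ and
\begin{align}
\tau&:=2\csw-1=\frac{E|a-a'|}{1-\alpha^2}=\frac{2(\alpha-\beta)}{1-\alpha^2},\label{eq:tau}\\
M&:=2\cwl-1=2\alpha-\beta=\alpha+\tfrac12\tau(1-\alpha^2).\label{eq:M}
\end{align}
The quantity that we study is the ratio
\begin{equation}
\label{eq:rho}
\rho=\frac{\csw-1/2}{\cwl-1/2}=\frac{\tau}{M}=\frac{2\Gamma(a)}{(1+\Gamma(a))(1-\alpha^2)}.
\end{equation}

\section{Reverse inequality for large leagues}
\label{sec:large}

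We first find the smallest ratio for leagues close to parity. We then show that no spread of strengths gives a smaller one, and explain why an assumption on $F$ is needed.

\subsection{Leagues close to parity}

Suppose that $F$ is admissible and $D$ is bounded, and multiply all strengths by $s$. As $s\downarrow0$, $a/s$ converges uniformly to $L(0+)D/2$, so
\begin{equation}
\label{eq:parity}
\frac{\tau}{\alpha}\to2\Gamma(D),\qquad \rho\to\frac{2\Gamma(D)}{1+\Gamma(D)}.
\end{equation}
Let $\gamma$ be the infimum of $\Gamma(|X_1-X_2|)$ over nondegenerate integrable i.i.d.\ variables $X_i$. Since $|u+v|+|u-v|=2\max(|u|,|v|)$ and $X_1-X_2$ is symmetric, (\ref{eq:gini}) gives
\begin{equation}
\label{eq:gamma}
1+\gamma=\inf\frac{E|X_1+X_2-X_3-X_4|}{E|X_1-X_2|}.
\end{equation}
The ratio in (\ref{eq:gamma}) equals $\sqrt2$ for normal strengths and $7/5$ for uniform strengths. The corresponding limits of $\rho$ are $2-\sqrt2\approx0.586$ and $4/7\approx0.5714$. The uniform law is the natural candidate for a minimizer, but it is not one.

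\begin{theorem}
\label{thm:gamma}
There exist an even probability density $f$ supported in $[-1,1]$ and a constant $\lambda$ such that
\begin{equation}
\label{eq:fff}
f*f*f=\lambda f\quad\text{almost everywhere on }[-1,1].
\end{equation}
Any such density attains the infimum in (\ref{eq:gamma}), and $\gamma=2\lambda-1$. Moreover,
\begin{equation*}
0.399<\gamma<0.3993.
\end{equation*}
\end{theorem}

Equation (\ref{eq:fff}) is the Euler--Lagrange equation for maximizing $\|g*g\|_2/\|g\|_2^2$ over functions supported in an interval, which is the problem of \cite{grr}. What is new here is that its solutions also minimize (\ref{eq:gamma}). The reason is that, as functionals of the quantile function, the numerator of (\ref{eq:gamma}) is convex and the denominator is linear. The proof is in Appendix~\ref{app:gamma}.

\subsection{Leagues with arbitrary strengths}

Define
\begin{equation*}
\kappa=\frac{2\gamma}{1+\gamma}=2-\frac1\lambda\in(0.5704,\,0.5708),\qquad \sigma=\sqrt{1-\gamma^2}.
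\end{equation*}
Our main result requires no assumption on the distribution of the strengths.

\begin{theorem}
\label{thm:main}
Let $F$ be admissible. For every pooled design,
\begin{equation}
\label{eq:strong}
2\csw-1\ \geq\ \sigma\tanh\Big(\frac{\gamma}{\sigma}\log\frac{\bar q}{1-\bar q}\Big)\ \geq\ 2\gamma(2\bar q-1),
\end{equation}
and
\begin{equation}
\label{eq:main}
\kappa\Big(\cwl-\frac12\Big)<\csw-\frac12<\cwl-\frac12.
\end{equation}
For each admissible $F$, the factor $2\gamma$ in the bound $2\csw-1\geq2\gamma(2\bar q-1)$ cannot be increased, and the set of values taken by $\rho$ over large leagues is exactly $(\kappa,1)$.
\end{theorem}

The right-hand inequality in (\ref{eq:main}) is that of Huo and Glickman, and the left-hand one is its sharp reverse. It also follows that the two areas are never far apart. By (\ref{eq:M}) and (\ref{eq:strong}),
\begin{equation*}
\cwl-\csw=\frac{\alpha}{2}-\frac{\tau(1+\alpha^2)}{4}\leq\frac{\alpha(1-\gamma-\gamma\alpha^2)}{2}<0.142.
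\end{equation*}

The proof, in Appendix~\ref{app:main}, first reduces to the Bradley-Terry model. It then reweights each game by $\sqrt{q(1-q)}$, the standard deviation of its outcome. For the logistic link the reweighted design is again pooled, so Theorem~\ref{thm:gamma} applies to it. The reweighting also turns $\alpha$ and $\tau$ into ratios of hyperbolic moments, which we compare by means of a positive semidefinite quadratic form and a two-point distribution.

\subsection{Dependence on the link function}

Theorem~\ref{thm:main} does not hold for all linear paired comparison models, even if $F$ has a log-concave density. Take the Laplace link, for which $2F(d)-1=1-e^{-d}$ when $d\geq0$. Let $S$ be the survival function of $D$ in the large league with density $f$, and multiply the strengths by $s$. Then
\begin{equation*}
\alpha\,(\Gamma(a)-\gamma)=(1-\gamma)\alpha-\beta=s\int_0^2S(t)\big(1-\gamma-S(t)\big)e^{-st}\,dt.
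\end{equation*}
The function $S(1-\gamma-S)$ has integral zero by Theorem~\ref{thm:gamma}. It changes sign once, from negative to positive, so its first moment is positive. Hence $\Gamma(a)=\gamma-cs+O(s^2)$ for some $c>0$, while $\alpha^2=O(s^2)$. By (\ref{eq:rho}), $\rho<\kappa$ for small $s$.

\section{Reverse inequality for finite round robins}
\label{sec:finite}

A finite round robin is not a pooled design, because no team plays itself. The constant must depend on $m$, since $\rho=0$ when there are two teams. Define
\begin{equation*}
\gamma_m=\frac{m\gamma-1}{m-1},\qquad \kappa_m=\frac{2\gamma_m}{1+\gamma_m}=\frac{2(m\gamma-1)}{m(1+\gamma)-2}.
\end{equation*}

\begin{theorem}
\label{thm:finite}
Let $F$ be admissible and $m\geq12$. Suppose that the schedule is a round robin of $m$ teams, or a union of possibly overlapping round robins with at least $m$ teams each. Then
\begin{equation*}
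\csw-\frac12>\kappa_m\Big(\cwl-\frac12\Big).
\end{equation*}
If $\kappa_m^*$ denotes the infimum of $\rho$ over round robins of $m$ teams, then $\kappa_m\leq\kappa_m^*\leq\kappa_m+O(m^{-2})$.
\end{theorem}

The proof is in Appendix~\ref{app:finite}. An explicit upper bound for $\kappa_m^*$ comes from the strengths $\mu_i=i$. For these, $P(D>k)=\binom{m-k}{2}/\binom m2$ for $k=0,\dots,m-1$. Using $\sum_{j\leq m}\binom j2=(m^3-m)/6$ and $\sum_{j\leq m}\binom j2^2=(m^3-m)(3m^2-2)/60$ in (\ref{eq:gini}), and then applying (\ref{eq:parity}), we obtain
\begin{equation}
\label{eq:equal}
\kappa_m^*\leq\frac{2g_m}{1+g_m},\qquad g_m=\frac{(2m-1)(m-2)}{5m(m-1)}.
\end{equation}

\section{Applications}
\label{sec:applications}

Table~\ref{table:1} evaluates Theorem~\ref{thm:finite} and (\ref{eq:equal}) for common league sizes. The bounds determine the best constant to within $0.005$ in each case. For example, in a round robin of 30 teams, $\cwl=0.735$ forces $\csw>0.628$ under either of the two standard models, whatever the strengths are.

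\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
Number of teams & 12 & 20 & 30 & 32\\
\hline
Lower bound for $\kappa_m^*$ & 0.512 & 0.537 & 0.548 & 0.550\\
Upper bound for $\kappa_m^*$ & 0.517 & 0.540 & 0.551 & 0.552\\
\hline
\end{tabular}
\caption{Bounds, rounded outward, for the smallest possible ratio $(\csw-\frac12)/(\cwl-\frac12)$ in a round robin.}
\label{table:1}
\end{table}

The standardized areas reported in \cite[Table~2]{hg} give empirical ratios of $0.62$ for MLB, $0.52$ for the NHL, $0.57$ for the NBA and $0.76$ for the NFL. These are in-sample values from single seasons with unbalanced schedules, so our theorems do not apply to them, and the NHL value is in fact below the bounds for leagues of its size. Still, three of the four lie near the value $0.586$ for normal strengths close to parity, which is itself only slightly above $\kappa$. A ratio of this size is therefore consistent with a correctly specified model.

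\section{Conclusions}
\label{sec:conclusions}

In large Bradley-Terry and Thurstone-Mosteller leagues, each of the two c-statistics controls the other, and the ratio of their excesses over $1/2$ ranges over exactly $(0.570\ldots,1)$. A model that separates winners from losers must therefore also separate expected results from upsets.

Several questions remain. We have not determined $\kappa_m^*$ exactly, and Theorem~\ref{thm:finite} does not cover $3\leq m\leq11$. Inequality (\ref{eq:main}) gives the best line through $(1/2,1/2)$, but we do not know the smallest $\csw$ for each fixed value of $\cwl$. It would also be useful to know which condition on $F$ is necessary as well as sufficient.

\appendix

\section{Proof of Theorem~\ref{thm:gamma}}
\label{app:gamma}

\subsection*{\underline{A two-sided bound for $\gamma$}}

\begin{lemma}
\label{lem:certificate}
Let $Z,Z_1,\dots,Z_4$ be i.i.d.\ with an even density $g$ supported in $[-1,1]$, and put $H_1(t)=\int_0^tg$ and $H_3(t)=\int_0^tg*g*g$. If $\lambda_-H_1\leq H_3\leq\lambda_+H_1$ on $[0,1]$, then
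\begin{equation*}
2\lambda_-\leq1+\gamma\leq\frac{E|Z_1+Z_2-Z_3-Z_4|}{E|Z_1-Z_2|}\leq2\lambda_+.
\end{equation*}
\end{lemma}

\begin{proof}
By the quantile transformation, any integrable i.i.d.\ variables can be realized as $X_i=\phi(Z_i)$ with $\phi$ nondecreasing. After subtracting a constant we may assume $\phi(0)=0$. By symmetry,
\begin{equation*}
E\sgn(t-Z)=2H_1(t),\qquad E\sgn(t+Z_2-Z_3-Z_4)=2H_3(t).
\end{equation*}
Therefore
\begin{equation*}
E|X_1-X_2|=E\big[(X_1-X_2)\sgn(Z_1-Z_2)\big]=4E[\phi(Z)H_1(Z)]
\end{equation*}
and
\begin{align*}
E|X_1+X_2-X_3-X_4|&\geq E\big[(X_1+X_2-X_3-X_4)\sgn(Z_1+Z_2-Z_3-Z_4)\big]\\
&=8E[\phi(Z)H_3(Z)].
\end{align*}
Both $\phi$ and the odd function $H_3-\lambda_-H_1$ are nonnegative on $[0,1]$ and nonpositive on $[-1,0]$. Hence $E[\phi(Z)H_3(Z)]\geq\lambda_-E[\phi(Z)H_1(Z)]$, which proves the first inequality. The second follows from (\ref{eq:gamma}). For $\phi(t)=t$ the last display is an equality, and $tH_3(t)\leq\lambda_+tH_1(t)$ on $[-1,1]$ gives the third.
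\end{proof}

If $f$ satisfies (\ref{eq:fff}), the lemma applies with $\lambda_-=\lambda_+=\lambda$. Thus $1+\gamma=2\lambda$, and $f$ attains the infimum.

\subsection*{\underline{Existence of a solution}}

The variational problem below is that of \cite{grr}, and we give an existence argument for completeness. We maximize $\|g*g\|_2$ over real $g$ supported in $[-1,1]$ with $\|g\|_2\leq1$. By the Riesz rearrangement inequality \cite[Theorem~3.7]{ll} and duality, replacing $g$ by the symmetric decreasing rearrangement of $|g|$ does not decrease $\|g*g\|_2$. So there is a maximizing sequence $g_n$ of nonnegative even functions that are nonincreasing on $[0,1]$.

Each $g_n$ is a mixture of indicators of intervals $[-r,r]$, whose Fourier transforms are at most $2\min(r,1/|\xi|)$ in absolute value. By the Cauchy--Schwarz inequality,
\begin{equation*}
|\hat g_n(\xi)|\leq\int_{|t|\leq1/|\xi|}g_n(t)\,dt\leq\sqrt{2/\max(1,|\xi|)}.
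\end{equation*}
A subsequence converges weakly in $L^2[-1,1]$ to an even $g\geq0$, and along it $\hat g_n\to\hat g$ pointwise. Since $2\pi\|g_n*g_n\|_2^2=\int|\hat g_n|^4$, dominated convergence shows that $g$ is a maximizer. In particular $g\neq0$. The derivative of $\|g*g\|_2^2$ in a direction $v$ is $4\langle g*g*g,v\rangle$, so $g*g*g$ is a multiple of $g$ on $[-1,1]$. Then $f=g/\int g$ satisfies (\ref{eq:fff}).

\subsection*{\underline{Numerical value of $\gamma$}}

Let $f_0(t)=1-0.446\,t^2+0.0625\,t^4$ on $[-1,1]$, and $f_0=0$ elsewhere. Its integral is $I=5183/3000$. On $[-1,1]$, $f_0*f_0*f_0$ is an even polynomial of degree 14 with rational coefficients. Direct integration shows that it differs by less than $10^{-5}$ from
\begin{align*}
2.088139&-0.934730\,t^2+0.144198\,t^4\\
&-0.010808\,t^6+0.000300\,t^8-0.000006\,t^{10}.
\end{align*}
Consequently, with $v=t^2$ and $0<t\leq1$, the quantity $t^{-1}\int_0^t(f_0*f_0*f_0-2.0881f_0)$ differs by less than $1.2\times10^{-5}$ from
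\begin{equation*}
10^{-4}\big(0.39-11.46\,v+27.38\,v^2-15.44\,v^3+0.33\,v^4\big).
\end{equation*}
The quartic in parentheses lies between $-1.1$ and $1.3$ on $[0,1]$, with its extreme values near $v=0.27$ and $v=0.95$. Also $t^{-1}\int_0^tf_0\geq I/2>0.86$. Hence Lemma~\ref{lem:certificate} applies to $g=f_0/I$ with $\lambda_\pm=(2.0881\pm0.00017)/I^2$. This gives $1.399<1+\gamma<1.3993$ and completes the proof.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection*{\underline{Reduction to the Bradley-Terry model}}

We use a form of the classical single-crossing criterion \cite{kn}.

\begin{lemma}
\label{lem:cross}
Let $\psi_1,\psi_2$ be bounded nondecreasing functions on $[0,\infty)$ with $E\psi_1(D)=E\psi_2(D)$. Suppose that $\psi_2(d)>\psi_1(d)$ implies $\psi_2\geq\psi_1$ on $[d,\infty)$. Then
\begin{equation*}
E|\psi_2(D)-\psi_2(D')|\geq E|\psi_1(D)-\psi_1(D')|.
\end{equation*}
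\end{lemma}

\begin{proof}
The function $r(d)=E\sgn(d-D')$ is nondecreasing, and $E|\psi_i(D)-\psi_i(D')|=2E[\psi_i(D)r(D)]$. By the hypothesis there is a constant $r_0$ with $(\psi_2-\psi_1)(r-r_0)\geq0$ everywhere. Taking expectations gives the result.
\end{proof}

Let $F$ be admissible and $\psi_2(d)=2F(d)-1=\tanh(dL(d)/2)$. Since $0<\alpha<P(D>0)$, there is $s>0$ such that $\psi_1(d)=\tanh(sd/2)$ satisfies $E\psi_1(D)=\alpha$. Lemma~\ref{lem:cross} applies because $L$ is nondecreasing. So the Bradley-Terry model on the same design, with strengths multiplied by $s$, has the same $\alpha$ and no larger $\tau$. By (\ref{eq:M}), $\rho$ is increasing in $\tau$ for fixed $\alpha$. It therefore suffices to prove the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:finite} for the Bradley-Terry model.

To see that $\Phi$ is admissible, note that
\begin{equation*}
\Phi(d)\Phi(-d)=\frac{e^{-d^2/2}}{\pi}\int_0^1\frac{e^{-d^2t^2/2}}{1+t^2}\,dt,
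\end{equation*}
since the two sides agree at $0$ and have the same derivative. The derivative of $\log(\Phi(d)/\Phi(-d))$ is $\Phi'(d)/(\Phi(d)\Phi(-d))$, which is therefore positive and increasing on $[0,\infty)$. Its average over $[0,d]$ is $L(d)$.

\subsection*{\underline{Reweighting the games}}

In the Bradley-Terry model $a=\tanh x$, where $x=D/2$. Let $P_*$ be the probability measure whose density with respect to $P$ is proportional to $\sech x=2\sqrt{q(1-q)}$. Then $E_*\cosh x<\infty$, and $E\psi(x)=E_*[\psi(x)\cosh x]/E_*\cosh x$ for bounded $\psi$. The addition formulas for $\sinh$ and $\cosh$ give
\begin{equation*}
E|a-a'|=\frac{E_*\sinh|x-x'|}{(E_*\cosh x)^2},\qquad 1-\alpha^2=\frac{E_*\cosh(x-x')}{(E_*\cosh x)^2},
\end{equation*}
where on the right $x$ and $x'$ are i.i.d.\ under $P_*$. Hence
\begin{equation}
\label{eq:hyp}
\alpha=\frac{E_*\sinh x}{E_*\cosh x},\qquad \tau=\frac{E_*\sinh|x-x'|}{E_*\cosh(x-x')}.
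\end{equation}

Put $w_t(u)=\exp(u/2-te^u)$ for $t>0$. Then
\begin{equation*}
\sech\frac{X-Y}{2}=\frac{2e^{(X+Y)/2}}{e^X+e^Y}=2\int_0^\infty w_t(X)w_t(Y)\,dt.
\end{equation*}
This is the exponential integral that underlies latent variable algorithms for the Bradley-Terry model \cite{cd}. It shows that if the law of $(X,Y)$ under $P$ is a mixture of laws $\pi\otimes\pi$, then under $P_*$ it is a mixture of laws $\pi_t\otimes\pi_t$ with $\pi_t\propto w_t\pi$.

Each $\pi_t$ has a finite mean because $|u|w_t(u)$ is bounded. By (\ref{eq:gini}) and the definition of $\gamma$, the survival function $S$ of $x$ under $\pi_t\otimes\pi_t$ satisfies $\int S^2\leq(1-\gamma)\int S$. This holds trivially if $\pi_t$ is a point mass. The left side is convex in $S$ and the right side is linear, so the inequality passes to mixtures. Therefore
\begin{equation}
\label{eq:tilted}
E_*|x-x'|\geq2\gamma E_*x.
\end{equation}

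\subsection*{\underline{An inequality for hyperbolic moments}}

\begin{lemma}
\label{lem:hyp}
Let $x$ be a random variable with $E\cosh x<\infty$ and $E|x-x'|\geq2\gamma Ex$. Define $\theta$ and $\tau$ by
\begin{equation*}
\tanh\theta=\frac{E\sinh x}{E\cosh x},\qquad \tau=\frac{E\sinh|x-x'|}{E\cosh(x-x')}.
\end{equation*}
Then $\tau\geq\sigma\tanh(2\gamma\theta/\sigma)$.
\end{lemma}

\begin{proof}
Let $y=x-\theta$, so that $E\sinh y=0$. Note that $0\leq\tau<1$, and define the even function
\begin{equation*}
k(t)=\sinh|t|-|t|-\tau\cosh t=(1-\tau)\cosh t-\big(e^{-|t|}+|t|\big).
\end{equation*}
By the definition of $\tau$, $Ek(y-y')=-E|x-x'|$.

\textit{Step 1: a quadratic inequality.} Let $z$ be a bounded variable independent of $y$, and let $\nu$ be the law of $y$ minus the law of $z$. Suppose that $E\sinh z=0$, so that $\int d\nu=\int\sinh\,d\nu=0$. From
\begin{equation*}
e^{-|t|}+|t|-1=\frac1\pi\int_{\mathbb R}\frac{1-\cos\xi t}{\xi^2(1+\xi^2)}\,d\xi
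\end{equation*}
we obtain
\begin{equation*}
\iint k(s-t)\,d\nu(s)\,d\nu(t)=(1-\tau)\Big(\int\cosh\,d\nu\Big)^2+\frac1\pi\int_{\mathbb R}\frac{|\hat\nu(\xi)|^2}{\xi^2(1+\xi^2)}\,d\xi\geq0.
\end{equation*}
In other words,
\begin{equation}
\label{eq:quad}
-E|x-x'|\geq2Ek(y-z)-Ek(z-z').
\end{equation}

\textit{Step 2: the choice of $z$.} Let $T\in[0,1)$ be the unique solution of
\begin{equation}
\label{eq:T}
\tau=\frac{(1-\gamma^2)T}{1-\gamma^2T^2},
\end{equation}
and put $h=\artanh T$ and $\zeta=\artanh(\gamma T)$. Let $z=\zeta-h$ with probability $(1+\gamma)/2$ and $z=\zeta+h$ with probability $(1-\gamma)/2$. Then
\begin{equation*}
Ez=\zeta-\gamma h,\qquad E\sinh z=\sinh\zeta\cosh h-\gamma\cosh\zeta\sinh h=0.
\end{equation*}
For real $t$ write $v=t-\zeta$, so that
\begin{equation*}
Ek(t-z)=\frac{1+\gamma}{2}\,k(h+v)+\frac{1-\gamma}{2}\,k(h-v).
\end{equation*}
We have $k(u)\geq\sinh u-u-\tau\cosh u$ for all $u$, with equality for $u\geq0$. Thus
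\begin{equation*}
Ek(t-z)\geq\cosh h\,\big[(T-\tau)\cosh v+\gamma(1-\tau T)\sinh v\big]-h-\gamma v,
\end{equation*}
with equality for $|v|\leq h$. By (\ref{eq:T}),
\begin{equation*}
1-\tau T=\frac{1-T^2}{1-\gamma^2T^2},\qquad T-\tau=\gamma^2T(1-\tau T)=\gamma(1-\tau T)\tanh\zeta.
\end{equation*}
So the expression in square brackets is a constant multiple of $\sinh(v+\zeta)=\sinh t$. For a constant $C$, then,
\begin{equation*}
Ek(t-z)\geq C\sinh t-h-\gamma(t-\zeta)\qquad\text{for all }t,
\end{equation*}
with equality at both values of $z$. Since $E\sinh y=E\sinh z=0$, it follows that
\begin{equation*}
Ek(y-z)\geq-h-\gamma(Ey-\zeta),\qquad Ek(z-z')=-(1-\gamma^2)h.
\end{equation*}

\textit{Step 3: conclusion.} Substituting into (\ref{eq:quad}) gives
\begin{equation*}
E|x-x'|\leq J+2\gamma Ey,\qquad J=(1+\gamma^2)\artanh T-2\gamma\artanh(\gamma T).
\end{equation*}
The left side is at least $2\gamma(\theta+Ey)$ by hypothesis, so $2\gamma\theta\leq J$. Now regard $J$ and $\tau$ as functions of $T$. Both vanish at $T=0$, and
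\begin{equation*}
\frac{dJ}{dT}=\frac{(1-\gamma^2)(1+\gamma^2T^2)}{(1-T^2)(1-\gamma^2T^2)},\qquad
\frac{d\tau}{dT}=\frac{(1-\gamma^2)(1+\gamma^2T^2)}{(1-\gamma^2T^2)^2}.
\end{equation*}
Hence $dJ/d\tau=1/(1-\tau T)$, and (\ref{eq:T}) gives $T\leq\tau/\sigma^2$. If $\tau\geq\sigma$, the lemma is trivial. Otherwise
\begin{equation*}
2\gamma\theta\leq J\leq\int_0^\tau\frac{dt}{1-t^2/\sigma^2}=\sigma\artanh(\tau/\sigma).\qedhere
\end{equation*}
\end{proof}

\subsection*{\underline{Final step}}

By (\ref{eq:hyp}) and (\ref{eq:tilted}), Lemma~\ref{lem:hyp} applies under $P_*$ with $\theta=\artanh\alpha=\frac12\log(\bar q/(1-\bar q))$. This is the first inequality in (\ref{eq:strong}). Since $\gamma<2/5$, we have $2\gamma/\sigma<1$. Concavity of $\tanh$ on $[0,\infty)$ then gives $\sigma\tanh(2\gamma\theta/\sigma)\geq2\gamma\tanh\theta$, which is the second.

In particular $\tau\geq2\gamma\alpha>0$. By (\ref{eq:M}), $M<\tau/(2\gamma)+\tau/2=\tau/\kappa$, so $\rho>\kappa$. In the other direction, $\beta\geq E[aa']=\alpha^2$ gives $\Gamma(a)\leq1-\alpha$, and (\ref{eq:rho}) yields $\rho\leq2/((2-\alpha)(1+\alpha))<1$.

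For sharpness, apply (\ref{eq:parity}) to the large league with density $f$. This gives $\tau/\alpha\to2\gamma$ and $\rho\to\kappa$. A two-point law with masses $\epsilon$ and $1-\epsilon$ has $\Gamma(D)=1-2\epsilon(1-\epsilon)$, so (\ref{eq:parity}) also gives values of $\rho$ arbitrarily close to $1$. Finally, $\rho$ is continuous along the segment $(1-t)\pi_0+t\pi_1$ joining two nondegenerate laws, so it takes every value in $(\kappa,1)$.

\section{Proof of Theorem~\ref{thm:finite}}
\label{app:finite}

By the reduction in Appendix~\ref{app:main}, we may assume the Bradley-Terry model when proving the lower bound. Let $\eta=1-1/m\in[11/12,1)$, and let $D_0$ equal $D$ with probability $\eta$ and $0$ otherwise. For a round robin of $m$ teams, $D_0$ is distributed as the distance between two strengths drawn with replacement, so it arises from a pooled design. For a round robin of more than $m$ teams the same is true after mixing in a law $\pi\otimes\pi$ with $\pi$ a point mass. For a union of round robins it is true after a further mixture. Theorem~\ref{thm:main} therefore applies to $D_0$, whose parameters are
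\begin{equation*}
\alpha_0=\eta\alpha,\qquad\beta_0=\eta^2\beta,\qquad\tau_0=\frac{2(\alpha_0-\beta_0)}{1-\alpha_0^2}.
\end{equation*}

\subsection*{\underline{The case $\alpha_0\leq0.8$}}

Write $\Gamma=\Gamma(a)$. The inequality $\tau_0\geq2\gamma\alpha_0$ says that $1-\eta(1-\Gamma)\geq\gamma(1-\eta^2\alpha^2)$, that is,
\begin{equation}
\label{eq:c1}
\Gamma\geq\gamma_m-\gamma\eta\alpha^2.
\end{equation}
For $m\geq12$ we have $\gamma_m>0.344$ and $\gamma\eta\alpha^2\leq0.64\gamma/\eta<0.28$. Hence $\Gamma>0.064$ and $\gamma_m\Gamma>0.022$. On the other hand,
\begin{equation*}
\gamma\eta-\gamma_m=\frac{1-2\gamma}{m}+\frac{1-\gamma}{m(m-1)}<\frac{0.202}{12}+\frac{0.601}{132}<0.022.
\end{equation*}
So $\gamma\eta<\gamma_m(1+\Gamma)$, and (\ref{eq:c1}) gives $\Gamma>\gamma_m-\gamma_m(1+\Gamma)\alpha^2$. Adding $\gamma_m\Gamma$ to both sides,
\begin{equation*}
(1+\gamma_m)\Gamma>\gamma_m(1+\Gamma)(1-\alpha^2).
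\end{equation*}
By (\ref{eq:rho}), this is $\rho>\kappa_m$.

\subsection*{\underline{The case $\alpha_0>0.8$}}

For $0<s\leq1$ let $b_s(d)=1-\tanh(sd/2)=2/(1+e^{sd})$ and $\omega_s=\Gamma(b_s(D))$. The ratio $b_1(d)/b_s(d)=(1+e^{sd})/(1+e^d)$ is nonincreasing in $d\geq0$. Lemma~\ref{lem:cross}, with $\psi_1=-b_s/Eb_s(D)$ and $\psi_2=-b_1/Eb_1(D)$, therefore gives $\omega_1\geq\omega_s$. Since $\omega_1=(\alpha-\beta)/(1-\alpha)$ and $M\leq1$,
\begin{equation*}
\rho\geq\tau=\frac{2\omega_1}{1+\alpha}\geq\omega_1\geq\omega_s.
\end{equation*}

Choose $s$ so that the league with strengths multiplied by $s$ has $\alpha_0=0.8$, and let $\beta_0$ and $\tau_0$ now refer to that league. The function $u\tanh(c/u)$ is increasing in both $u>0$ and $c>0$, and we have $\sigma>0.916$ and $\gamma\log9>0.876$. The first inequality in (\ref{eq:strong}) gives
\begin{equation*}
\tau_0\geq0.916\tanh(0.876/0.916)>0.68.
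\end{equation*}
Thus $\beta_0=0.8-0.18\,\tau_0<0.6776$, and
\begin{equation*}
\omega_s=\frac{0.8\eta-\beta_0}{\eta(\eta-0.8)}>\frac{0.8\eta-0.6776}{\eta(\eta-0.8)}.
\end{equation*}
Since $\gamma<0.4$, we have $\kappa_m<(\eta-0.6)/(\eta-0.3)$. After clearing denominators, $\omega_s>\kappa_m$ follows from
\begin{equation*}
-\eta^3+2.2\,\eta^2-1.3976\,\eta+0.20328>0\qquad\text{on }[11/12,1].
\end{equation*}
This cubic is concave on the interval, and its values at the endpoints are $0.0005\ldots$ and $0.00568$. Hence $\rho>\kappa_m$.

\subsection*{\underline{Upper bound for $\kappa_m^*$}}

Let $Z_1,\dots,Z_4$ be i.i.d.\ with the density $f$ of Theorem~\ref{thm:gamma}. Divide $[-1,1]$ into $m$ intervals of probability $1/m$, let $\mu_1,\dots,\mu_m$ be the conditional means on these intervals, and let $\bar Z_i$ be the conditional mean on the interval containing $Z_i$. By Jensen's inequality,
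\begin{equation*}
E|\bar Z_1+\bar Z_2-\bar Z_3-\bar Z_4|\leq E|Z_1+Z_2-Z_3-Z_4|=(1+\gamma)E|Z_1-Z_2|.
\end{equation*}
Pairs in different intervals contribute equally to $E|\bar Z_1-\bar Z_2|$ and $E|Z_1-Z_2|$. The lengths of the intervals sum to $2$, so
\begin{equation*}
E|\bar Z_1-\bar Z_2|\geq E|Z_1-Z_2|-2/m^2.
\end{equation*}
For the round robin with strengths $\mu_1,\dots,\mu_m$, it follows that $\Gamma(D_0)\leq\gamma+O(m^{-2})$. By (\ref{eq:gini}),
\begin{equation*}
\Gamma(D)=1-\frac{1-\Gamma(D_0)}{\eta}\leq\gamma_m+O(m^{-2}).
\end{equation*}
Shrinking these strengths and using (\ref{eq:parity}) gives $\kappa_m^*\leq\kappa_m+O(m^{-2})$ for every admissible $F$. This completes the proof.

\end{document}
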